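\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\im}{\mathrm{i}}
\newcommand{\euler}{\mathrm{e}}
\newcommand{\spec}{\operatorname{sp}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\title{The Transformer Dispersion Relation by Direct Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why does a Transformer block act as a spectral filter near rank collapse?
Turan, Abel and Ovsjanikov proved that, to first order, it multiplies each
token frequency $q$ by a matrix $J(q)$. Their proof differentiates the
attention weights, shows that the resulting term cancels, assembles the
Jacobian and passes to Fourier modes. We give a shorter proof, made of one
substitution and one limit. Substituting a Fourier sum into the
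\emph{nonlinear} block gives an exact formula, in which the gain of a head is
the characteristic function of an attention row. Letting the amplitude tend to
zero gives $J(q)$. The attention weights are never differentiated and need only
be continuous. We also recover the accompanying stability theorem for arbitrary
positional encodings, without a Schur decomposition, and bound the
linearization error independently of the sequence length.
\end{abstract}

\section{Introduction}

Repeated self-attention can drive all tokens to a common vector, a phenomenon
known as \emph{rank collapse}~\citep{dong2021}. \citet{turan2026} determined
which structures grow out of this state in a block with Positional Encoding
(PE), Multi-Head Attention (MHA) and a feed-forward network (FFN). Their main
result, the \emph{Transformer Matrix Dispersion Relation} (their Theorem~4.5),
states that a small perturbation of frequency $q$ is multiplied by
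\[
J(q)=C_\star\Big[I+\sum\nolimits_h\lambda_h(q)M_h\Big].
\]
Here $C_\star$ is the Jacobian of the residual FFN, $M_h$ is the output-value
matrix of head $h$, and $\lambda_h$ is the Fourier transform of its positional
kernel.

Their proof (their Apps.~A.1, A.3 and A.5) has five steps:
(i)~differentiate the row-sum identity of attention;
(ii)~apply the product rule to each head and cancel one term using~(i);
(iii)~assemble the token-space Jacobian by the chain rule;
(iv)~observe that attention at a collapsed state is circulant;
(v)~diagonalize the circulants and insert their eigenvectors into the Jacobian.
No derivative of attention appears in the answer. Does one need to appear in
the proof?

In this paper, we show that it does not. The idea is to regard the collapsed
state as the wave of frequency zero. An attention row multiplies every wave by
a gain that depends on the input, but the gain at frequency zero is always one.
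Thus \emph{the only Fourier coefficient that is not small meets a gain that
does not vary}. The other gains multiply small coefficients, so only their
limits matter. Steps (i) and (ii) disappear, and no token-space Jacobian has to
be assembled or diagonalized. We keep observation~(iv) and the first-order
expansion of the FFN. The original proof is already elementary, so the saving
is one of steps and hypotheses.

We make three contributions.
(1)~We prove the dispersion relation at full strength, as the limit of an
identity valid at every amplitude (Sec.~\ref{sec:main}). The proof takes a few
lines and uses no lemma (App.~\ref{app:main}).
(2)~We recover the full stability theorem for arbitrary PE, and extend it to
several commuting heads and to non-differentiable attention
(Secs.~\ref{sec:general} and~\ref{sec:scope}).
(3)~We bound the error of the linear theory uniformly in the sequence length
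and the PE (Sec.~\ref{sec:error}).
The first result does not depend on the other two. The amplitude equations of
\citet{turan2026} are separate results, which we do not revisit.

\section{Related Work}

\textbf{Rank collapse.}
The splitting $A(X)(\mathbf 1a^\top+U)=\mathbf 1a^\top+A(X)U$ for
row-stochastic attention is used by \citet[Sec.~2.2]{dong2021} to prove
collapse, and by \citet{pham2026} in a bifurcation analysis of
hyper-connections. Our substitution is this known splitting written in Fourier
modes. What we add is the observation that, together with continuity, it
already proves the dispersion relation.

\textbf{Linearization at homogeneous states.}
Fourier analysis of a homogeneous ring goes back to \citet{turing1952}, and the
reduction to one block per eigenvalue of the coupling is the master stability
method of \citet{pecora1998}. For attention on the sphere without FFN,
\citet{ye2026} obtains the consensus spectrum with rotary encoding (RoPE) and
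identity values, and \citet{altafini2026} computes Jacobians explicitly in the
absence of PE. The formula for the full block is due to \citet{turan2026}, and
theirs is the only earlier proof of it that we know. We pass to Fourier modes
before linearizing.

\textbf{Local gains and continuous slopes.}
Position-dependent frequency responses are classical for time-varying
filters~\citep{zadeh1950}, and \citet{schott2026} use the characteristic
function of an attention row in a point-cloud architecture. Reading a
derivative off a factorization $f(x)-f(x_0)=\Phi(x)(x-x_0)$, with $\Phi$
continuous at $x_0$, is Carath\'eodory's approach to
differentiation~\citep{acosta1994}. We borrow these two viewpoints, but our
proofs invoke no result from the works cited.

\section{Setup: A Transformer Block near the Collapsed State}
\label{sec:setup}

\paragraph{The block.}
We use the model and notation of \citet{turan2026}. A state
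$X\in\mathbb R^{N\times d}$ consists of tokens $x_1,\dots,x_N\in\mathbb R^d$.
Head $h\in\{1,\dots,H\}$ has a query-key matrix $W_h=d_h^{-1/2}Q_h^\top K_h$,
an output-value matrix $M_h=O_hV_h$, a PE $b^{(h)}_{ij}$, and weights
\begin{equation}
A^{(h)}_{ij}(X)=
\frac{\exp\big(x_i^\top W_hx_j+b^{(h)}_{ij}\big)}
     {\sum_m\exp\big(x_i^\top W_hx_m+b^{(h)}_{im}\big)}.
\label{eq:softmax}
\end{equation}
With an FFN $\phi$, the block is
\begin{equation}
[\mathcal F(X)]_i=\mathcal H\Big(x_i+\sum_hM_h\sum_jA^{(h)}_{ij}(X)\,x_j\Big),
\qquad \mathcal H(y)=y+\phi(y).
\label{eq:block}
\end{equation}

\paragraph{Perturbing a collapsed state.}
Fix any $a\in\mathbb R^d$ and let $X_\star=\mathbf 1\otimes a$, where
$e\otimes v$ is the state with tokens $e_jv$. It need not be a fixed point. Set
\[
y_\star=a+\sum\nolimits_hM_ha,\qquad g(a)=\mathcal H(y_\star),\qquad
C_\star=D\mathcal H(y_\star).
\]
Our only standing assumption on the FFN is that this derivative exists. We
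write $X=X_\star+U$ and $\|U\|=\max_j|u_j|$, where $|\cdot|$ is the Euclidean
norm. For $q=2\pi k/N$ with $0\le k<N$, let $(e_q)_j=\euler^{\im qj}$. Every
perturbation is a Fourier sum,
\begin{equation}
u_j=\sum_q\euler^{\im qj}v_q,\qquad
v_q=\frac1N\sum_j\euler^{-\im qj}u_j,\qquad |v_q|\le\|U\|.
\label{eq:fourier}
\end{equation}
The Jacobian $\mathcal J_\star=D\mathcal F(X_\star)$ acts on complex
perturbations by linearity. A fixed point is \emph{linearly stable} when the
spectral radius $\rho(\mathcal J_\star)$ is less than one.

\paragraph{What we use about attention.}
Section~\ref{sec:linear} applies to any weights with the following properties.
\begin{itemize}
\item[(S)] \emph{Unit row sums:} $\sum_jA^{(h)}_{ij}(X)=1$ for all $h$, $i$ and $X$.
\item[(C)] \emph{Continuity:} $A^{(h)}(X)\to A^{(h)}(X_\star)$ as $X\to X_\star$.
\item[(T)] \emph{Translation invariance at $X_\star$:}
$A^{(h)}_{ij}(X_\star)=A^{(h)}_{i-j}$, with $i-j$ taken modulo $N$.
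\end{itemize}
The softmax of Eq.~\ref{eq:softmax} always satisfies (S) and (C). It satisfies
(T) under the hypothesis of \citet{turan2026}, a periodic relative PE
$b^{(h)}_{ij}=b^{(h)}_{i-j}$. Indeed, at $X_\star$ the common factor
$\exp(a^\top W_ha)$ cancels and leaves
$A^{(h)}_r=\exp(b^{(h)}_r)/\sum_s\exp(b^{(h)}_s)$.

\section{An Exact Matrix Dispersion Relation}
\label{sec:linear}

\subsection{Each attention row assigns a gain to each wave}
\label{sec:main}

Define the gain of row $i$ of head $h$ at an arbitrary state and, under (T),
the Fourier transform of the positional kernel:
\begin{equation}
\lambda_{h,i}(q;X):=\sum_jA^{(h)}_{ij}(X)\,\euler^{-\im q(i-j)},
\qquad
\lambda_h(q):=\sum_{r\bmod N}A^{(h)}_r\euler^{-\im qr}.
\label{eq:gain}
\end{equation}
For the softmax, the former is the characteristic function of the offset $j-i$
when $j$ is drawn from row $i$.

\begin{theorem}[Exact and linearized dispersion relation]
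\label{thm:main}
Under \textup{(S)}, for a perturbation $U=\sum_qe_q\otimes v_q$ of any size,
\begin{equation}
[\mathcal F(X)]_i=\mathcal H\Big(y_\star+\sum_q\euler^{\im qi}
\Big[I+\sum_h\lambda_{h,i}(q;X)M_h\Big]v_q\Big).
\label{eq:exact}
\end{equation}
If \textup{(C)} and \textup{(T)} also hold then, as $U\to0$,
\begin{equation}
[\mathcal F(X)]_i=g(a)+\sum_q\euler^{\im qi}J(q)v_q+o(\|U\|),
\qquad
J(q)=C_\star\Big[I+\sum_h\lambda_h(q)M_h\Big].
\label{eq:tmdr}
\end{equation}
\end{theorem}

Eq.~\ref{eq:tmdr} says that $\mathcal F(X_\star)=\mathbf 1\otimes g(a)$, that
$\mathcal F$ is differentiable at $X_\star$, and that
\[
\mathcal J_\star(e_q\otimes v)=e_q\otimes J(q)v .
\]
This is Theorem~4.5 of \citet{turan2026}, for every collapsed state, any number
of heads and arbitrary weight matrices. Their Propositions~4.2 and~4.3 concern
the case $H=1$. The Jacobian arrives already in the form $\bigoplus_qJ(q)$, so
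a collapsed fixed point is linearly stable if and only if
$\max_q\rho(J(q))<1$.

\subsection{The same substitution handles arbitrary positional encodings}
\label{sec:general}

Without (T), Fourier modes need not decouple, and we leave $U$ unexpanded. Let
$A_h=A^{(h)}(X_\star)$. Call a nonzero $e\in\mathbb C^N$ a \emph{mode} with
gains $\lambda\in\mathbb C^H$ if $A_he=\lambda_he$ for all $h$. Let $\Sigma$ be
the set of such $\lambda$, and put $J[\lambda]=C_\star(I+\sum_h\lambda_hM_h)$.

\begin{theorem}[Linear stability for any PE]
\label{thm:general}
Assume \textup{(S)} and \textup{(C)}.
\begin{itemize}
\item[(a)] $\mathcal F(X_\star)=\mathbf 1\otimes g(a)$, and $\mathcal F$ is
differentiable at $X_\star$ with
\begin{equation}
(\mathcal J_\star U)_i=C_\star\Big[u_i+\sum_hM_h\sum_j(A_h)_{ij}u_j\Big],
\label{eq:jacobian}
\end{equation}
that is, $\mathcal J_\star=(I_N\otimes C_\star)\big[I+\sum_hA_h\otimes M_h\big]$.
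\item[(b)] For a mode $e$ with gains $\lambda$, we have
$\mathcal J_\star(e\otimes v)=e\otimes J[\lambda]v$. If the columns of an
invertible matrix $S$ are modes with gains $\lambda^{1},\dots,\lambda^{N}$, then
$(S^{-1}\otimes I_d)\mathcal J_\star(S\otimes I_d)=\bigoplus_kJ[\lambda^{k}]$.
\item[(c)] If the $A_h$ commute, whether or not they are diagonalizable, then
$\spec(\mathcal J_\star)=\bigcup_{\lambda\in\Sigma}\spec(J[\lambda])$. If
moreover $g(a)=a$, then $X_\star$ is linearly stable if and only if
$\max_{\lambda\in\Sigma}\rho(J[\lambda])<1$.
\item[(d)] Consider blocks $\mathcal F^{(0)},\dots,\mathcal F^{(L-1)}$, tied or
not, with $a_{\ell+1}=g^{(\ell)}(a_\ell)$, and let block $\ell$ satisfy our
assumptions at $\mathbf 1\otimes a_\ell$. The Jacobian of their composition at
$\mathbf 1\otimes a_0$ is the product of the Jacobians in \textup{(a)}. If $e$
is a mode of every layer, and $J_\ell$ is its matrix $J[\lambda]$ in layer
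$\ell$, this product sends $e\otimes v$ to $e\otimes J_{L-1}\cdots J_0v$.
\end{itemize}
\end{theorem}

For one head, commutation is automatic and $\Sigma=\spec(A_1)$. We then recover
Theorem~4.1 of \citet{turan2026} and its full version, their Theorem~A.1. When
every layer satisfies (T), each $e_q$ is a mode of every layer, and part~(d)
gives their depth-$L$ gain $J_{L-1}(q)\cdots J_0(q)$. The proof is in
App.~\ref{app:general}.

\subsection{Attention need not be smooth}
\label{sec:scope}

Take $N=2$, $d=1$ and softmax logits $-|x_i-x_j|^\gamma$ with $0<\gamma\le1$.
The weight $A_{11}(X)=1/(1+\exp(-|x_1-x_2|^\gamma))$ is not differentiable at
any collapsed state, so step~(i) of the original proof is unavailable. Yet (S),
(C) and (T) hold, and Theorem~\ref{thm:main} applies.

Neither (S) nor (C) can be omitted. Let $N\ge2$, $d=H=1$, $M_1=a=1$ and
$\phi=0$. Hard attention, uniform over the indices $j$ maximizing $x_ix_j$,
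satisfies (S) and (T). Near $X_\star$ it gives
$[\mathcal F(X)]_i=x_i+\max_jx_j$, which has no derivative at $X_\star$. The
weights $A_{ij}(X)=x_i/N$ satisfy (C) and (T). They give
$(\mathcal J_\star U)_i=2u_i+v_0$, whereas Eq.~\ref{eq:tmdr} would give
$u_i+v_0$.

\textbf{RoPE and LayerNorm.}
These two extensions of \citet{turan2026} also carry over. RoPE logits at
$X_\star$ depend only on $i-j$, so (T) holds when the rotary frequencies are
multiples of $2\pi/N$. With a pre-LayerNorm that is differentiable at $a$, each
head averages the vectors
$\mathrm{LN}(x_j)=\mathrm{LN}(a)+D\mathrm{LN}(a)u_j+o(\|U\|)$. Substituting
these in App.~\ref{app:main} gives Eq.~\ref{eq:tmdr} with $M_hD\mathrm{LN}(a)$
in place of $M_h$, where now $y_\star=a+\sum_hM_h\mathrm{LN}(a)$ and
$\mathcal H(y)=y+\phi(\mathrm{LN}(y))$.

\section{Beyond First Order: A Length-Independent Error Bound}
\label{sec:error}

How large is the term that the linear theory discards? Since the substitution is
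exact, it has only two sources: the drift of the attention weights and the
curvature of the FFN. Below, $\|\cdot\|_2$ is the operator norm.

\begin{proposition}[Linearization error]
\label{prop:error}
Consider the softmax of Eq.~\ref{eq:softmax} with any PE. Put
$c_1=\sum_h\|M_h\|_2\|W_h\|_2$ and $c_2=1+\sum_h\|M_h\|_2$. If $D\mathcal H$ is
$\kappa$-Lipschitz on the closed ball of radius $c_2\|U\|$ about $y_\star$, then
\begin{equation}
\|\mathcal F(X_\star+U)-\mathcal F(X_\star)-\mathcal J_\star U\|
\le
\underbrace{4c_1\|C_\star\|_2\big(|a|+\|U\|\big)\|U\|^2}_{\text{attention}}
+\underbrace{\tfrac12\kappa c_2^2\|U\|^2}_{\text{FFN}}.
\label{eq:error}
\end{equation}
\end{proposition}

This makes explicit the $O(\|U\|^2)$ remainder of \citet{turan2026}, with
constants that depend neither on $N$ nor on the PE. At $a=0$ the attention term
is cubic, in agreement with their scalar expansion. The proof is in
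App.~\ref{app:error}.

\section{Conclusion}

At any state, an attention row multiplies each wave by a gain, and the gain of
the constant wave is one. The matrix dispersion relation is the limit of this
identity at a collapsed state. It therefore holds for every continuous
attention mechanism that has unit row sums and is translation invariant at that
state.

\subsection*{AI use statement}
This paper, including its proofs, was written by an AI model.

\appendix

\section{Proofs of the dispersion and stability theorems}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
\emph{Substitution.}
Since $x_j=a+\sum_q\euler^{\im qj}v_q$ and each row sums to one,
\[
\sum_jA^{(h)}_{ij}(X)\,x_j=a+\sum_q\euler^{\im qi}\lambda_{h,i}(q;X)\,v_q .
\]
Inserting this in Eq.~\ref{eq:block} gives Eq.~\ref{eq:exact}.

\smallskip\noindent\emph{Limit.}
As $U\to0$, (C) and (T) give
$\lambda_{h,i}(q;X)\to\sum_jA^{(h)}_{i-j}\euler^{-\im q(i-j)}=\lambda_h(q)$.
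Because $|v_q|\le\|U\|$, replacing each gain by its limit changes the argument
of $\mathcal H$ in Eq.~\ref{eq:exact} by $o(\|U\|)$. That argument is
$y_\star+z$ with $z=O(\|U\|)$, and
$\mathcal H(y_\star+z)=g(a)+C_\star z+o(|z|)$ gives Eq.~\ref{eq:tmdr}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
\label{app:general}

\begin{proof}
(a) By (S), substituting $x_j=a+u_j$ in Eq.~\ref{eq:block} gives
\begin{equation}
[\mathcal F(X)]_i=\mathcal H(y_\star+z_i),\qquad
z_i=u_i+\sum_hM_h\sum_jA^{(h)}_{ij}(X)\,u_j .
\label{eq:z}
\end{equation}
By (C), replacing $A^{(h)}(X)$ by $A_h$ changes $z_i$ by $o(\|U\|)$. Expanding
$\mathcal H$ at $y_\star$ gives the claim.

(b) View a complex perturbation $U$ as an $N\times d$ matrix with rows
$u_i^\top$. By Eq.~\ref{eq:jacobian},
\begin{equation}
A_hU=\lambda_hU\ \text{ for all }h
\qquad\Longrightarrow\qquad
(\mathcal J_\star U)_i=J[\lambda]u_i\ \text{ for all }i.
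\label{eq:rule}
\end{equation}
Taking $U=e\otimes v$ gives the first claim. Letting $e$ run over the columns
of $S$ gives the second.

(c) The inclusion $\supseteq$ follows from (b). Conversely, let
$\Lambda\in\spec(\mathcal J_\star)$. The maps $A_h\otimes I_d:U\mapsto A_hU$
commute with each other and with $\mathcal J_\star$. Start from
$\ker(\mathcal J_\star-\Lambda I)$ and pass to an eigenspace of each of these
maps in turn. This yields $U\ne0$ with $\mathcal J_\star U=\Lambda U$ and
$A_hU=\lambda_hU$ for all $h$. A nonzero column of $U$ shows that
$\lambda\in\Sigma$. By Eq.~\ref{eq:rule}, a nonzero row shows that
$\Lambda\in\spec(J[\lambda])$. Taking the largest modulus gives the stability
criterion.

(d) By (a), block $\ell$ maps $\mathbf 1\otimes a_\ell$ to
$\mathbf 1\otimes a_{\ell+1}$. Apply the chain rule, and then (b) in each
layer.
\end{proof}

\section{Linearization error: proof of Proposition~\ref{prop:error}}
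\label{app:error}

As in \citet{dong2021} and \citet[App.~F]{turan2026}, we use the invariance of
the softmax under a common shift of its logits.

\begin{proof}
\emph{Attention.}
Fix $h$ and $i$, and let $p$ and $p'$ be the $i$th rows of $A^{(h)}(X_\star)$
and $A^{(h)}(X)$. The content logit is $x_i^\top W_ha+t_j$, where
$t_j=x_i^\top W_hu_j$ satisfies $|t_j|\le\tau:=\|W_h\|_2(|a|+\|U\|)\|U\|$. The
first term does not depend on $j$, so
\[
p'_j=\frac{p_j\euler^{t_j}}{\sum_mp_m\euler^{t_m}}
\ge\euler^{-2\tau}p_j\ge(1-2\tau)p_j .
\]
Both rows sum to one, hence
$\sum_j|p'_j-p_j|=2\sum_j\max(p_j-p'_j,0)\le4\tau$. Comparing
Eqs.~\ref{eq:jacobian} and~\ref{eq:z} and summing over heads,
\[
|C_\star z_i-(\mathcal J_\star U)_i|\le4c_1\|C_\star\|_2(|a|+\|U\|)\|U\|^2 .
\]

\smallskip\noindent\emph{FFN.}
The attention rows are probability vectors, so $|z_i|\le c_2\|U\|$. Therefore
\[
|\mathcal H(y_\star+z_i)-g(a)-C_\star z_i|
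=\Big|\int_0^1\big[D\mathcal H(y_\star+sz_i)-C_\star\big]z_i\,ds\Big|
\le\tfrac12\kappa c_2^2\|U\|^2 .
\]
Adding the two bounds and maximizing over $i$ gives Eq.~\ref{eq:error}.
\end{proof}

\end{document}
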